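# A short proof of the ReLU approximation theorem for compositional functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** ReLU neural network; compositional functions; Lipschitz functions; bit extraction

**Abstract.** Gong, Kang and Fahroo proved that a compositional function with Lipschitz nodes can be approximated by a ReLU network of size $W$ with uniform error $O(W^{-2/d_{max}})$, where $d_{max}$ is the largest input dimension of a nonlinear node. The difficult part of their proof is quoted from Yarotsky's theorem on very deep networks. We give a short proof that includes this part and relies on no outside result. Each node is approximated by a maximum of cones whose heights are generated by a recursion in two variables. Local approximations are joined by a second maximum with a distance penalty. No triangulation, partition of unity, rounding network or median smoothing is needed, and the constant in the error bound is explicit.

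## 1. Introduction

The cost of approximating a general Lipschitz function grows exponentially with the number of variables. Many functions in control and scientific computing escape this curse of dimensionality because they are assembled from pieces with few inputs, a structure that deep networks can imitate [1]. Kang and Gong [2] described such functions by layered directed acyclic graphs (DAGs). In that setting, the main theorem of Gong, Kang and Fahroo [3, Theorem 2] bounds the error of a ReLU network with $W$ parameters by $CW^{-2/d^{\mathbf f}_{max}}$. Here $d^{\mathbf f}_{max}$ is the largest input dimension of a nonlinear node, and $C$ depends polynomially on four other features of the graph.

The proof in [3] combines two quoted results. One is an estimate of error propagation from [2]. The other, which contains nearly all of the difficulty, is Yarotsky's theorem [4] that Lipschitz functions of $d$ variables can be approximated at the rate $W^{-2/d}$. This rate requires $W$ parameters to describe about $W^2$ grid values.

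There are two main routes to that theorem. Yarotsky interpolates on a coarse triangulation, splits the remainder by a partition of unity, quantizes the parts on a finer triangulation, and recovers them by bit extraction. Shen, Yang and Zhang [5] locate the input in a fine grid with step-function networks, flatten the grid into a sequence, and retrieve the required entry with a point-fitting network. This fails on thin strips between the cells, which are repaired by taking medians of shifted copies [6]. Nagler [7] recently simplified the components of the second route while retaining its stages. The papers [5–7], like [8,9], also prove results beyond the one needed here. An exposition of the case $d=1$ is given in [10, Section 8.7].

This paper shortens the argument in two ways. (1) The network never determines which fine cell contains the input. It decodes all the values in a coarse block, places a cone at each, and takes the maximum. Every cone lies below the function, so the irrelevant ones do no harm. (2) We never estimate what the decoder does between blocks. Its error there is a Lipschitz function, and is dominated by a multiple of the distance to the set where the decoder is correct.

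The ingredients are known. The use of two scales, one code per block and separated families of blocks comes from [4], as does the method of carrying numbers through a narrow network. Bit extraction is due to Bartlett, Maiorov and Meir [11], and Cantor-set codes read by a saturated linear unit go back to Siegelmann and Sontag [12]. Coding along a path of adjacent grid points appears in [8], and increments $\pm1$ in [10]. The envelope of cones is McShane's formula [13], running maxima in narrow networks are used by Hanin [14], and the distance penalty is Clarke's exact penalization [15]. The contribution here is the use of the envelope and the penalty in (1) and (2), which to our knowledge is new for this theorem.

Section 2 fixes the definitions. Section 3 proves the result, first for one node and then for a compositional function. Section 4 contains concluding remarks.

## 2. Compositional functions

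We use the framework of [2,3]. As an illustration, consider the vector field of $d$ coupled oscillators,

$$
(\mathbf f(\mathbf x))_i=\omega_i+\sum_{j\ne i}a_{ij}\sin(x_j-x_i),\qquad 1\le i\le d .
$$

It is evaluated in three layers: differences, sines and weighted sums. However large $d$ is, each nonlinear operation has one input.

Throughout, $\|\cdot\|$ is the maximum norm. Distances and Lipschitz constants refer to this norm, as in [3]. Cubes are closed and parallel to the axes.

**Definition 1 (Compositional function [2,3]).** A compositional function $(\mathbf f,\mathcal G^{\mathbf f})$ is a map $\mathbf f:[-R,R]^d\to\mathbb R^q$ together with a finite layered DAG that evaluates it. Edges lead from lower to strictly higher layers. Layer $0$ holds the input coordinates. The nodes without outward edges form the last layer and give the components of $\mathbf f$. For $i\ge1$, the $j$th node of layer $i$ is a real function $f_{i,j}$ with one argument for each of its $d_{i,j}$ inward edges. Along every edge, the range of the first node must lie in the interval allowed for the corresponding argument of the second.

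Input nodes and affine nodes are called *linear*. The others are called *general* and form the set $\mathcal V_G^{\mathbf f}$.

The *truncation* $\bar{\mathbf f}$ along layer $i$ is the part of the evaluation that takes place above that layer. It has one free variable $z_k$ for each node in layers $0,\dots,i$ that feeds a node above layer $i$. This variable ranges over the intersection of the intervals allowed by the nodes above layer $i$ that it feeds.

**Definition 2 (Sensitivity [2,3]).** Let $\bar{\mathbf f}$ be the truncation along layer $i$, and let $z_j$ be the variable that replaces $f_{i,j}$. Fix $1\le p\le\infty$. A sensitivity constant of $f_{i,j}$ is a number $s_{i,j}>0$ such that

$$
\|\bar{\mathbf f}(\mathbf z)-\bar{\mathbf f}(\mathbf z')\|_p\le s_{i,j}\,|z_j-z_j'| \tag{1}
$$

whenever $\mathbf z$ and $\mathbf z'$ lie in the domain of $\bar{\mathbf f}$ and differ only in that variable. For the output layer, $\bar{\mathbf f}$ is the identity and $s_{i,j}=1$.

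**Definition 3 (ReLU network).** Let $\sigma(t)=\max\{t,0\}$. A ReLU network is an acyclic network of neurons. Each neuron forms an affine function of some inputs and earlier neurons and, unless it is an output neuron, applies $\sigma$. The *size* of the network is its total number of weights and biases.

**Remark 1.** On a compact input set, a hidden neuron may omit $\sigma$ without changing the size. Indeed, $t=\sigma(t+B)-B$ for a sufficiently large constant $B$, and both shifts are absorbed by existing biases.

## 3. ReLU network approximation of compositional functions

The hypothesis is that of [3].

**Assumption 1.** Every node $f_{i,j}$, $i\ge1$, is defined on a cube of edge length $R_{i,j}$ in $\mathbb R^{d_{i,j}}$ and has a Lipschitz constant $l_{i,j}$.

We begin with a single node. The following is a one-sided form of Yarotsky's theorem. Put

$$
\kappa(d)=2^{d+1}(2d+7)^3 .
$$

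**Theorem 1.** *Let $X\subset\mathbb R^d$ be a cube of edge length $r$, and let $f:X\to\mathbb R$ have Lipschitz constant $l$. For every integer $m\ge1$ there is a fully connected ReLU network $f^{NN}$, of width $2d+6$ and size at most $\kappa(d)m^d$, such that*

$$
\min_X f\le f^{NN}(x)\le f(x)\le f^{NN}(x)+\frac{3lr}{m^2}\qquad\text{for all }x\in X. \tag{2}
$$

**Proof.** The case $l=0$ is trivial. After affine changes of the input and output, which do not affect the size, we may assume that $X=[0,m^2]^d$ and $l=1$. The permitted error is then $3$.

Let $n=m^d$. Cut $X$ into $n$ cubes of edge $m$, called *blocks*, and cut each block into $n$ unit cubes. In the block with center $u$, the unit cubes have centers $u+v_1,\dots,u+v_n$, where the $v_k$ do not depend on the block. Order them so that $\|v_{k+1}-v_k\|=1$. Such an order exists by induction on $d$: traverse the slices one after another, reversing the order in every second slice.

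*Step 1: one block.* Let $\tau(c)=\sigma(c+1)-\sigma(c-1)-1$, which is the sign of $c$ when $|c|\ge1$. For any $\theta=(u,y_1,c_1)\in\mathbb R^{d+2}$, define

$$
y_{k+1}=y_k+\tau(c_k),\qquad c_{k+1}=3c_k-6\tau(c_k)\qquad(1\le k<n), \tag{3}
$$

$$
D(x,\theta)=\max_{1\le k\le n}\big(y_k-\|x-u-v_k\|\big). \tag{4}
$$

We claim that each block $Q$ has a vector $\theta_Q$ such that

$$
f(x)-3\le D(x,\theta_Q)\le f(x)\qquad\text{for }x\in Q. \tag{5}
$$

Let $u$ be the center of $Q$ and $a_k=f(u+v_k)$, so that $|a_{k+1}-a_k|\le1$. Put $y_1=a_1$ and $y_{k+1}=y_k+e_k$, where $e_k=1$ if $a_{k+1}-y_k\ge1$ and $e_k=-1$ otherwise. Then

$$
0\le a_k-y_k\le2\qquad\text{for all }k.
$$

Indeed, this bound for $k$ gives $a_{k+1}-y_k\in[-1,3]$, and subtracting $e_k$ brings that number into $[0,2]$.

Now put $c_k=2\sum_{j=k}^{n-1}3^{k-j}e_j$. For $k<n$ we have $c_{k+1}=3c_k-6e_k$ and $|c_k-2e_k|\le1$, hence $\tau(c_k)=e_k$. These sequences therefore solve (3), and we take $\theta_Q=(u,y_1,c_1)$.

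Every term in (4) is at most $a_k-\|x-u-v_k\|\le f(x)$. If $x\in Q$, some $u+v_k$ is within $1/2$ of $x$, and the corresponding term is at least $a_k-5/2\ge f(x)-3$. This proves (5).

*Step 2: separated blocks.* Color the block $m(\nu+[0,1]^d)$, $\nu\in\{0,\dots,m-1\}^d$, by $\nu\bmod 2$. There are at most $2^d$ colors, and distinct blocks of one color are at distance at least $m\ge1$. For the union $E$ of the blocks of one color, put

$$
\theta_E(x)=\sum_{Q\subset E}\sigma\big(1-\operatorname{dist}(x,Q)\big)\,\theta_Q,\qquad G_E(x)=D(x,\theta_E(x)).
$$

On each block $Q\subset E$ we have $\theta_E(x)=\theta_Q$. By (5),

$$
f-3\le G_E\le f\qquad\text{on }E. \tag{6}
$$

*Step 3: all blocks.* Each $G_E$ is a composition of Lipschitz maps. Let $K$ be a common Lipschitz constant of the functions $G_E-f$ on $X$, and define

$$
f^{NN}(x)=\max\Big\{\min_X f,\ \max_E\big(G_E(x)-K\operatorname{dist}(x,E)\big)\Big\}. \tag{7}
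$$

Since $G_E-f\le0$ on $E$, we have $G_E(x)-f(x)\le K\operatorname{dist}(x,E)$ throughout $X$. Hence $f^{NN}\le f$. Every $x\in X$ belongs to some $E$, and for that $E$, (6) gives $f^{NN}(x)\ge G_E(x)\ge f(x)-3$. This proves (2).

*Step 4: the size.* We evaluate (7) while storing $2d+5$ numbers: $x$, $\theta=(u,y,c)$, and three scalars $t,\rho,F$. Start with $F=\min_X f$. For each $E$, reset $\theta=0$ and $\rho=m^2$, and run two loops.

- For each block $Q\subset E$:
$$
t\leftarrow\operatorname{dist}(x,Q),\qquad \theta\leftarrow\theta+\sigma(1-t)\,\theta_Q,\qquad \rho\leftarrow\min\{\rho,t\}.
$$
- For $k=1,\dots,n$:
$$
t\leftarrow\|x-u-v_k\|,\quad F\leftarrow\max\{F,\,y-t-K\rho\},\quad t\leftarrow\tau(c),\quad (y,c)\leftarrow(y+t,\,3c-6t).
$$

The first loop produces $\theta=\theta_E(x)$ and $\rho=\operatorname{dist}(x,E)$, so the final value of $F$ is (7).

A maximum or minimum of two numbers takes one evaluation of $\sigma$, since $\max\{a,b\}=a+\sigma(b-a)$ and $\min\{a,b\}=a-\sigma(a-b)$. The function $\tau$ takes two. Each of $\operatorname{dist}(x,Q)$ and $\|x-u-v_k\|$ is the maximum of $0$ and $2d$ affine functions of the stored numbers, and can be accumulated in $t$ with $2d$ evaluations. The total number $T$ of evaluations thus satisfies

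$$
T\le(2d+2)n+2^d(2d+3)n<2^{d+1}(2d+3)n .
$$

Assign one hidden layer of width $2d+6$ to each evaluation. One neuron performs it, and the others carry the stored numbers by Remark 1. All remaining operations are affine and merge into the $T+1$ affine maps between consecutive layers. Each of these has fewer than $(2d+7)^2$ parameters, so the size is at most $\kappa(d)n$. ♦

**Remark 2.** The two main routes and the proof above all store bounded increments as digits of a weight. The savings lie in the other tasks.

| Task | Route of [4] | Route of [5,7] | Proof above |
|---|---|---|---|
| Preparing the data | Subtract a coarse interpolant and estimate the remainder | Flatten the grid and bridge the gaps between rows | Sample $f$ itself |
| Evaluating at the fine scale | Spike functions on a triangulation | Locate the cell, then select its entry | Maximum (4) |
| Handling boundaries | Partition of unity | Exceptional strips and medians | Maximum (7) |

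We now turn to the whole graph. If it has no general node, it is represented exactly by Remark 1, so we assume that it has at least one.

**Definition 4 (Compositional features [3]).** The numbers $d^{\mathbf f}_{max}$, $L^{\mathbf f}_{max}$, $R^{\mathbf f}_{max}$ and $S^{\mathbf f}_{max}$ are the maxima of $d_{i,j}$, $l_{i,j}$, $R_{i,j}$ and $s_{i,j}$, respectively, over the general nodes. The number of general nodes is $|\mathcal V_G^{\mathbf f}|$.

We also write $W_L=\sum(d_{i,j}+1)$, where the sum is over the linear nodes outside the input layer.

**Theorem 2 (Gong, Kang and Fahroo [3, Theorem 2]).** *Let $(\mathbf f,\mathcal G^{\mathbf f})$ satisfy Assumption 1. For every $W\ge2\max\{W_L,|\mathcal V_G^{\mathbf f}|\}$ there is a ReLU network $\mathbf f^{NN}$ of size at most $W$ such that, for all $\mathbf x\in[-R,R]^d$,*

$$
\|\mathbf f(\mathbf x)-\mathbf f^{NN}(\mathbf x)\|\le C_1\,L^{\mathbf f}_{max}R^{\mathbf f}_{max}S^{\mathbf f}_{max}\,|\mathcal V_G^{\mathbf f}|^{1+2/d^{\mathbf f}_{max}}\;W^{-2/d^{\mathbf f}_{max}}, \tag{8}
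$$

*where $C_1=12\big(2\kappa(d^{\mathbf f}_{max})\big)^{2/d^{\mathbf f}_{max}}$.*

**Proof.** We construct the network and then bound its error. Write $N=|\mathcal V_G^{\mathbf f}|$ and $\bar d=d^{\mathbf f}_{max}$, and put

$$
\mu=\Big(\frac{W}{2\kappa(\bar d)N}\Big)^{1/\bar d},\qquad \epsilon=\frac{12\,L^{\mathbf f}_{max}R^{\mathbf f}_{max}}{\mu^2}.
$$

If $\mu\ge1$, replace each general node by the network of Theorem 1 with $m=\lfloor\mu\rfloor\ge\mu/2$. If $\mu<1$, replace it by its minimum value, which takes one parameter. In both cases the replacement has size at most $W/(2N)$ and error at most $\epsilon$. Each linear node outside the input layer is a single neuron by Remark 1. The resulting network $\mathbf f^{NN}$ has size at most $W/2+W_L\le W$.

Each replacement takes values between the minimum and maximum of the original node, hence in its range. Thus, whichever nodes are replaced, induction over the layers shows that every node receives arguments in its domain.

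List the general nodes as $h_1,\dots,h_N$ in nondecreasing order of layer. Let $\mathbf f_k$ be the function obtained by replacing $h_1,\dots,h_k$, so that $\mathbf f_0=\mathbf f$ and $\mathbf f_N=\mathbf f^{NN}$. Fix $\mathbf x$ and $k$, and let $i$ be the layer of $h_k$. In the evaluations of $\mathbf f_{k-1}(\mathbf x)$ and $\mathbf f_k(\mathbf x)$, all values in layers $0,\dots,i$ agree except the value at $h_k$, which changes by at most $\epsilon$. Above layer $i$ no node has been replaced, so both evaluations continue with the truncation of the original function. By (1) and $\|\cdot\|\le\|\cdot\|_p$,

$$
\|\mathbf f_k(\mathbf x)-\mathbf f_{k-1}(\mathbf x)\|\le S^{\mathbf f}_{max}\,\epsilon .
$$

Summing over $k$ bounds the error by $NS^{\mathbf f}_{max}\epsilon$, which is the right side of (8). ♦

**Remark 3.** The lower bound on $W$ excludes no size covered in [3]. The proof there also requires the linear nodes to use at most half of the parameters, and it spends more than two parameters on each general node. Unused neurons can be added if the size is to equal $W$. The telescoping estimate above is the substitution bound of [2, Proposition 3.9], proved here for completeness. In [3], $C_1$ is an unspecified function of the node dimensions. Here it is bounded by an absolute constant, since $2\kappa(d)\le 8^d9^{3d}=18^{3d}$ gives $C_1\le12\cdot18^6$.

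**Remark 4.** Theorem 1 also yields the form of Yarotsky's theorem quoted in [3, Theorem 1], with width $2d+6$ in place of $2d+10$. Let $f$ have modulus of continuity $\omega$ on $X$, and put $\delta=r/m^2$ and $l=\omega(\delta)/\delta$. Cutting a segment into pieces of length at most $\delta$ gives $|f(x)-f(x')|\le\omega(\delta)+l\|x-x'\|$. Hence

$$
g(x)=\max_{x'\in X}\big(f(x')-l\|x-x'\|\big)
$$

has Lipschitz constant $l$ and satisfies $f\le g\le f+\omega(\delta)$. Applied to $g$, Theorem 1 gives a network of size at most $\kappa(d)m^d$ that is within $3\omega(r/m^2)$ of $f$.

## 4. Conclusions

The main theorem of [3], including the rate for a single node on which it rests, follows from the recursion (3), the two maxima (4) and (7), and a telescoping sum. Approximating from below lets a maximum select the relevant cone and join the blocks. It also helps keep every intermediate value in its proper domain. The applications in [3] to trajectories and domains of attraction use the theorem only through its statement, and we have not revisited them.

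As in [3], size counts parameters and places no restriction on their magnitude or precision. Our codes have about $m^d$ ternary digits, and the penalty constant $K$ may be very large. The argument does not give the bounded weights of [7] or the trade-offs between width and depth of [5,7].
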